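# Is Score Matching the Only Integration-Free Loss for Point Processes?

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted score matching fits a point process without integrating its conditional intensity. We determine what any loss with this property can do. The loss may evaluate the intensity and its derivatives at finitely many points. These points may be chosen adaptively, may lie between events, and may involve histories that never occurred. We ask that the loss be proper, meaning that the true intensity always minimizes its expectation.

For temporal processes, every such loss is autoregressive score matching: a sum over the observed events of proper local scoring rules in the conditional score and the type probabilities. In particular, none is strictly proper. For spatio-temporal processes, every such loss is independent of the ground intensity, so it says nothing about when events occur. We deduce an information bound for the whole class and show that it is sharp for analytic unmarked temporal models. For a homogeneous Poisson process on a long window, the best loss gives up the information of $2\zeta(3)\approx2.4$ events per sequence.

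## 1 Introduction

Hawkes processes and most neural point processes are specified by a conditional intensity. Evaluating the intensity at a point is cheap, and so is differentiating it. The likelihood, however, contains its integral over the observation window. Maximum likelihood estimation (MLE) therefore relies on quadrature [1] or Monte Carlo integration [12] for all but the simplest models.

Score matching [10] and its autoregressive form [13] were brought to point processes to remove this integral [19, 22, 11]. Cao, Meng, Ke and Zhou [2] showed that the earlier objectives omit boundary terms. They repaired them with a weight function, obtaining autoregressive weighted score matching (AWSM), and left the optimal weight open. Cao, Zhang and Zhou [3] then found that AWSM does not identify a nonparametric intensity. They added a survival classification step and extended the method to space and time.

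These results concern particular objectives, so they do not say whether the difficulties belong to score matching or to the goal of avoiding the integral. Another loss might combine derivatives with a few quadrature nodes, differentiate in past event times, or compare the observed sequence with altered ones. Such a loss might identify every process or match the efficiency of MLE. This paper shows that none does.

The closest earlier classifications are those of local scoring rules by Parry, Dawid and Lauritzen [18] and Ehm and Gneiting [8]. They treat one real observation and assume that the rule reads the *density* only at that observation. Here the loss reads the *intensity* anywhere, and the number of events is random. Locality, additivity and the autoregressive form are all conclusions.

Our proof starts from the classical fact that a proper loss is a gradient [9], so its derivative is symmetric. This symmetry also underlies the discrete theory of [6]. The new step is to change the intensity where the loss does not look. Doing so changes survival probabilities but none of the values that the loss reads, and the symmetry must survive every such change.

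The contributions are as follows. **(1)** We characterize all proper integration-free losses for temporal processes with finitely many event types. In the unmarked case, those of order two are exactly AWSM with a weight that may also depend on the score. **(2)** We characterize them for spatio-temporal processes, where they depend only on the conditional distribution of locations. **(3)** We prove an information bound for the whole class, show that it is sharp for analytic unmarked temporal models, and find an exactly optimal weight for the homogeneous Poisson process.

## 2 Preliminaries

### 2.1 Point Processes

Events are pairs $(t,s)\in[0,T]\times S$. In the **temporal case**, $S$ is a finite set of types with counting measure, and $|S|=1$ is the unmarked case. In the **spatio-temporal case**, $S=[0,1]^d$ with $d\ge1$ and Lebesgue measure.

The compact set $X_n$ of sequences of $n$ events with $0\le t_1\le\dots\le t_n\le T$ is called *level* $n$. It carries the product measure, and $X_0=\{\emptyset\}$ has unit mass. Put $X=\bigsqcup_{n\ge0}X_n$ and $Z=\bigsqcup_{n\ge1}X_n$. We write $x_{\le n}$ and $x_{<n}$ for prefixes of $x$, and $N$ for its length. The last time in a history $H$ is $t_H$, with $t_\emptyset=0$. *Smooth* means $C^\infty$ up to the boundary on each level.

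An *intensity* is a smooth positive function $\lambda$ on $Z$. At $z=(H,t,s)$ it gives the rate of the event $(t,s)$ after history $H$. Its ground intensity, mark distribution and survival function are

$$
\bar\lambda(H,t)=\int_S\lambda(H,t,s)\,ds,\qquad \pi(s\mid H,t)=\frac{\lambda(H,t,s)}{\bar\lambda(H,t)},\qquad V(H,t)=\exp\Big(-\int_{t_H}^t\bar\lambda(H,r)\,dr\Big).
$$

The next event has sub-probability density $p=\lambda V$. With probability $q(H)=V(H,T)$ there is no next event. Define

$$
f(z)=\prod_i p(z_{\le i}),\qquad R(H,t)=f(H)V(H,t),\qquad P(x)=R(x,T).
$$

For a non-explosive process, $P$ is the density of the observed sequence, and $\mathbb E\sum_{n\le N}g(x_{\le n})=\int_Zfg$ for $g\ge0$ [5, Chapter 7].

### 2.2 Autoregressive Weighted Score Matching

The conditional score is

$$
\psi(H,t)=\partial_t\log(\bar\lambda V)=\partial_t\log\bar\lambda-\bar\lambda .
$$

Write $\psi_n=\psi(x_{<n},t_n)$ and $\psi_n'=\partial_t\psi(x_{<n},t_n)$. The AWSM loss of [2] is

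$$
\sum_{n=1}^N\Big[\tfrac12h_n\psi_n^2+h_n\psi_n'+\psi_n\,\partial_{t_n}h_n\Big], \tag{1}
$$

where the weight $h_n\ge0$ vanishes at $t_n=t_{n-1}$ and at $t_n=T$. With several types, a cross-entropy term in $\pi$ is added.

### 2.3 Integration-Free Losses

Let $J^k\log\lambda(z)$ be the vector of all partial derivatives of $\log\lambda$ at $z$ of orders $0,\dots,k$. It includes derivatives in the history.

**Definition 2.1.** A loss $L(x,\lambda)$ is *integration-free* if, for each $N$, there are integers $\ell,k$ and levels $m_1,\dots,m_\ell\ge1$ such that on $X_N$ it is computed by

$$
z_j=Q_j(x,a_1,\dots,a_{j-1})\in X_{m_j},\qquad a_j=J^k\log\lambda(z_j),\qquad L(x,\lambda)=\Phi(x,a_1,\dots,a_\ell).
$$

The maps $Q_j$ and their first derivatives in $a$ are jointly continuous. The function $\Phi$ is Borel in $x$ and $C^1$ in $a$, and $\sup_{|a|\le r}(|\Phi|+|\nabla_a\Phi|)$ is integrable on $X_N$ for every $r$. The loss has *order* $k$ if the same $k$ works for all $N$.

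We call the points $z_j$ *nodes*. Their number and the order of differentiation may grow arbitrarily with $N$. Nodes defined piecewise in $x$ by finitely many such maps are covered: query all candidates and let $\Phi$ select. The class contains the temporal loss (1) with each of the three weights compared in [2]. It also contains the likelihood with its integral replaced by a grid, midpoint, trapezoidal or Gaussian rule.

Let $\Lambda$ be the set of intensities that equal $1$ on all but finitely many levels.

**Definition 2.2.** A loss has *finite expectations* if $\mathbb E_\lambda|L(x,\lambda')|<\infty$ for all $\lambda,\lambda'\in\Lambda$. It is *proper* if, in addition,

$$
\mathbb E_\lambda L(x,\lambda)\le\mathbb E_\lambda L(x,\lambda')\qquad\text{for all }\lambda,\lambda'\in\Lambda .
$$

It is *strictly proper* if equality forces $\lambda'=\lambda$.

Propriety is a minimal requirement for a loss intended for arbitrary architectures. If the inequality fails, the estimator is inconsistent even in the correctly specified model $\{\lambda,\lambda'\}$. A loss that is proper on a class containing $\Lambda$ is proper in this sense.

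## 3 Integration-Free Losses for Temporal Processes

### 3.1 Score Matching Is Forced

Let $p^\circ=p/(1-q)$ be the density of the next event, given that there is one. Both $\psi$ and $\pi$ are determined by $p^\circ$.

**Theorem 3.1.** *Let $S$ be finite, and let $L$ be integration-free with finite expectations. Then $L$ is proper if and only if the following two conditions hold.*

*(i) There are a constant $c$, integers $k_n$ and functions $\sigma_n$ such that, for almost every $x$ and all intensities $\lambda$,*

$$
L(x,\lambda)=c+\sum_{n=1}^N\sigma_n\Big(x_{\le n};\ \big(\partial_t^i\psi(x_{<n},t_n)\big)_{i<k_n},\ \big(\partial_t^i\pi(\cdot\mid x_{<n},t_n)\big)_{i\le k_n}\Big). \tag{2}
$$

*(ii) For each $n$ and almost every $H\in X_{n-1}$, the function $\sigma_n(H,\cdot)$ is a proper scoring rule for smooth positive densities $p^\circ$ on $[t_H,T]\times S$.*

*If $L$ is proper and has order $k$, one can take $k_n=k$.*

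A proper loss therefore makes no use of nodes between events, of altered histories, or of derivatives in the history. It contains no interaction between the intensities at two different events. It was observed in [2] that the joint score of a Hawkes process still contains an integral. Theorem 3.1 shows that passing to conditional scores is the only way around this.

**Corollary 3.2.** *In the temporal case, no integration-free loss is strictly proper. For every $\lambda\in\Lambda$ and $\alpha\in(0,1)$, there is $\lambda'\in\Lambda$ with $\mathbb P_{\lambda'}(N=0)=\alpha$ such that every proper integration-free loss satisfies $L(x,\lambda')=L(x,\lambda)$ for almost every $x$.*

For AWSM, this ambiguity was found in [3, Section 6.1]. The corollary shows that changing the loss within Definition 2.1 cannot remove it.

### 3.2 Losses of Order Two

Call $h(t,v)$ a *weight* on $[a,T]$ if it has the following properties:

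- It is continuous and nonnegative on $[a,T]\times\mathbb R$.
- It vanishes at $t=a$ and at $t=T$.
- It is absolutely continuous in $t$, and $\sup_{|v|\le r}|\partial_th|$ is integrable for every $r$.

**Theorem 3.3.** *Let $|S|=1$, and let $L$ be integration-free of order two with finite expectations. Then $L$ is proper if and only if, almost everywhere and up to a term not involving $\lambda$,*

$$
L(x,\lambda)=\sum_{n=1}^N\Big\{h_n(x_{\le n},\psi_n)\,\psi_n'+\int_0^{\psi_n}\big[v\,h_n(x_{\le n},v)+\partial_{t_n}h_n(x_{\le n},v)\big]dv\Big\}, \tag{3}
$$

*where $h_n(H,\cdot,\cdot)$ is a weight on $[t_H,T]$ for almost every $H$. A proper loss of order zero or one is almost everywhere independent of $\lambda$.*

When $h_n$ does not depend on $v$, formula (3) is exactly (1). The general summand is the bounded-interval form of the second-order rules in [8, 18].

The vanishing of the weight at both endpoints, which [2] uses as a sufficient condition, is therefore also necessary. The weight must also ignore later events. For example, on a fixed window the weight $\min\{t_n-t_{n-1},\,t_{n+1}-t_n\}$ makes (1) improper. Finally, a deterministic quadrature of the likelihood cannot be corrected into a nontrivial proper loss using only intensity values and first derivatives.

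## 4 Integration-Free Losses for Spatio-Temporal Processes

Numerical integration is most expensive when events have locations. In this case even $\psi$ involves an integral, through $\bar\lambda$, and the next theorem shows that nothing can take its place.

**Theorem 4.1.** *Let $S=[0,1]^d$, and let $L$ be integration-free with finite expectations. Then $L$ is proper if and only if, for almost every $x$ and all intensities $\lambda$,*

$$
L(x,\lambda)=c+\sum_{n=1}^N\sigma_n\big(x_{\le n};\ \pi(\cdot\mid x_{<n},t_n)\big), \tag{4}
$$

*where, for almost every $(H,t)$, the function $\sigma_n(H,t,\cdot)$ is a proper scoring rule for smooth positive densities on $S$.*

The function $\pi$ is itself an intensity, and its event times form a Poisson process of rate one. Formula (4) gives $L(x,\lambda)=L(x,\pi)$. So a proper integration-free loss assigns the same value to a strongly self-exciting model and to a model with Poisson times and the same location rule.

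The spatio-temporal objective of [3] uses the temporal score $\psi$. It therefore needs $\bar\lambda$, either as a separate output of the model or from an integral over $S$. Theorem 4.1 shows that finitely many point evaluations of $\lambda$ cannot replace this input.

## 5 Theoretical Analysis of Efficiency

### 5.1 Information Bound

Let $\lambda_\theta(z)$ be jointly smooth in $z$ and a finite-dimensional parameter $\theta$. Assume that the true process $\lambda_{\theta^*}$ is non-explosive. Gradients in $\theta$ and expectations are taken at $\theta^*$, and $v^{\otimes2}=vv^\top$. In the spatio-temporal case, set $p^\circ=\pi$. Define

$$
\rho=\nabla\log p^\circ,\qquad I^\circ=\mathbb E\sum_{n=1}^N\rho(x_{\le n})^{\otimes2},\qquad I=\mathbb E\sum_{n=1}^N\nabla\log\lambda(x_{\le n})^{\otimes2}.
$$

Here $I$ is the Fisher information, which we assume finite. The matrix $I^\circ$ is the information in a partial likelihood in the sense of Cox [4].

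For a proper integration-free loss, put $\xi(z)=\nabla\sigma_n(z,\lambda_\theta)$ on $X_n$, and

$$
C=\mathbb E\sum_{n=1}^N\xi(x_{\le n})^{\otimes2},\qquad B=\sum_{n\ge1}\nabla^2\,\mathbb E\big[\sigma_n(x_{\le n},\lambda_\theta)\mathbf 1_{N\ge n}\big].
$$

When $C$ is finite, the proof below shows that $B$ exists and that $C=\operatorname{Cov}(\nabla L)$. Call $L$ *regular* if $C$ is finite and $B$ is invertible, and set $\Sigma_L=B^{-1}CB^{-\top}$. Under the usual conditions for M-estimators [21, Chapter 5], this is the asymptotic covariance of $\sqrt M(\hat\theta-\theta^*)$ from $M$ independent sequences.

**Theorem 5.1.** *If $L$ is proper, integration-free and regular, then $I^\circ$ is invertible and $\Sigma_L\succeq(I^\circ)^{-1}$. Moreover,*

$$
I-I^\circ=
\begin{cases}
\displaystyle\mathbb E\sum_{n=0}^N\frac{(\nabla q)^{\otimes2}}{q(1-q)}(x_{\le n})&\text{in the temporal case,}\\[3mm]
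\displaystyle\mathbb E\sum_{n=1}^N\nabla\log\bar\lambda(x_{<n},t_n)^{\otimes2}&\text{in the spatio-temporal case.}
\end{cases} \tag{5}
$$

*In the temporal case, if $0<c_0\le\bar\lambda\le c_1$ and $\|\nabla\bar\lambda\|\le c_2$, then for every $T$,*

$$
\operatorname{tr}(I-I^\circ)\le\frac{2c_2^2}{c_0^2}\Big(1+\zeta(3)\frac{c_1}{c_0}\Big). \tag{6}
$$

### 5.2 Discussion on the Optimal Loss

**Theorem 5.2.** *Let $|S|=1$ and let $I^\circ$ be invertible. Suppose $t\mapsto\nabla\psi(H,t)$ is real-analytic on $(t_H,T)$ for every $H$. Then there are proper, integration-free, regular losses $L_i$ with $\Sigma_{L_i}\to(I^\circ)^{-1}$.*

The analyticity condition holds for Hawkes processes with constant baseline and exponential or Gaussian kernels. Under the hypotheses of both Theorem 5.2 and (6), the information that must be lost stays bounded as $T$ grows. In space and time, by contrast, all the information in the ground intensity is lost.

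The losses $L_i$ are generalized score matching objectives in the sense of Lyu [14]. Solutions of a Stein equation are known to give efficient estimating equations [7], and Nagai and Yano [15, 16] characterize when a given score-based estimator is efficient. The additional task here is to approximate the optimal estimating equations by the gradient of a single proper loss.

In the simplest model, an ordinary AWSM weight attains the bound exactly.

**Proposition 5.3.** *Let $|S|=1$, $\lambda_\theta\equiv\theta$ and $m=\theta^*T$. The largest efficiency relative to MLE among regular proper integration-free losses is*

$$
\frac{I^\circ}{I}=1-\frac{m}{e^m-1}-\frac1m\int_0^m\frac{v^2}{e^v-1}\,dv .
$$

*It is attained by (1) with*

$$
h_n=(t_n-t_{n-1})-(T-t_{n-1})\,\frac{e^{\theta^*(t_n-t_{n-1})}-1}{e^{\theta^*(T-t_{n-1})}-1}.
$$

This efficiency is about $6\%$, $76\%$ and $98\%$ for $m=1$, $10$ and $100$ expected events. As $m\to\infty$, it equals $1-2\zeta(3)/m$ up to an exponentially small term.

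## 6 Limitations

The results concern deterministic losses of a single sequence that are differentiable in the queried values and proper for arbitrary intensities. Several useful methods lie outside this class:

- Monte Carlo nodes give an unbiased estimate of the log-likelihood [12].
- Some architectures output the integrated intensity directly [17].
- Some unbiased estimating equations are not gradients of a loss, such as those based on [20].
- Smaller model classes admit other losses, such as the Poisson objective in [2].

Sharpness of the information bound is proved only for analytic unmarked temporal models. The optimal losses depend on $\theta^*$ and may have high order, so they are benchmarks rather than ready algorithms.

## 7 Conclusions

Within the class of proper integration-free losses, autoregressive score matching is the only option for temporal point processes. Its failure to identify the probability of a further event is shared by the whole class. That failure is costly for short sequences, but it can be almost free for long ones. For spatio-temporal processes, learning the ground intensity requires leaving the class.

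## References

[1] M. Berman and T. R. Turner. Approximating point process likelihoods with GLIM. *Applied Statistics*, 1992.

[2] H. Cao, Z. Meng, T. Ke and F. Zhou. Is score matching suitable for estimating point processes? *NeurIPS*, 2024.

[3] H. Cao, Y. Zhang and F. Zhou. Score matching for estimating finite point processes. arXiv:2512.04617, 2025.

[4] D. R. Cox. Partial likelihood. *Biometrika*, 1975.

[5] D. J. Daley and D. Vere-Jones. *An Introduction to the Theory of Point Processes*, Vol. I. Springer, 2003.

[6] A. P. Dawid, S. Lauritzen and M. Parry. Proper local scoring rules on discrete sample spaces. *Annals of Statistics*, 2012.

[7] B. Ebner, A. Fischer, R. E. Gaunt, B. Picker and Y. Swan. Stein's method of moments. *Scandinavian Journal of Statistics*, 2025.

[8] W. Ehm and T. Gneiting. Local proper scoring rules of order two. *Annals of Statistics*, 2012.

[9] T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *JASA*, 2007.

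[10] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.

[11] Z. Li, Y. Xu, S. Zuo, H. Jiang, C. Zhang, T. Zhao and H. Zha. SMURF-THP: Score matching-based uncertainty quantification for transformer Hawkes process. *ICML*, 2023.

[12] H. Mei and J. Eisner. The neural Hawkes process: A neurally self-modulating multivariate point process. *NeurIPS*, 2017.

[13] C. Meng, L. Yu, Y. Song, J. Song and S. Ermon. Autoregressive score matching. *NeurIPS*, 2020.

[14] S. Lyu. Interpretation and generalization of score matching. *UAI*, 2009.

[15] M. Nagai and K. Yano. The geometry of Stein's method of moments: A canonical decomposition via score matching. arXiv:2603.12843, 2026.

[16] M. Nagai and K. Yano. A unified approach for estimation of unnormalized models via Stein operators. arXiv:2610.29510, 2026.

[17] T. Omi, N. Ueda and K. Aihara. Fully neural network based model for general temporal point processes. *NeurIPS*, 2019.

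[18] M. Parry, A. P. Dawid and S. Lauritzen. Proper local scoring rules. *Annals of Statistics*, 2012.

[19] M. Sahani, G. Bohner and A. Meyer. Score-matching estimators for continuous-time point-process regression models. *IEEE MLSP*, 2016.

[20] D. Stoyan and P. Grabarnik. Second-order characteristics for stochastic structures connected with Gibbs point processes. *Mathematische Nachrichten*, 1991.

[21] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[22] Y. Zhang, Q. Kong and F. Zhou. Integration-free training for spatio-temporal multimodal covariate deep kernel point processes. *NeurIPS*, 2023.

## A Proof of Theorems 3.1 and 4.1

We prove the two theorems together. Let $L$ be proper and integration-free, and fix $\lambda\in\Lambda$. For smooth $u$ on $Z$, the chain rule gives

$$
A_x[u]:=\frac{d}{d\varepsilon}L(x,\lambda e^{\varepsilon u})\Big|_{\varepsilon=0}=\sum_{j=1}^\ell\sum_{|\alpha|\le k}c_{j\alpha}(x)\,\partial^\alpha u(z_j(x)). \tag{7}
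$$

The nodes $z_j(x)$ are continuous in $x$, and the coefficients are integrable on each level. Let $F(x)$ be the set of nodes. Changing $\lambda$ outside a neighbourhood of $F(x)$ changes neither the nodes nor $A_x$.

For fixed $x$, the value $A_x[u]$ is continuous in $(\lambda,u)$ under $C^\infty$ convergence on each level. This topology is separable. Hence a linear identity that holds almost everywhere for each $u$ holds for all $u$ outside a single null set. We use this without further comment.

### A.1 Three Lemmas

A *test density* is a smooth signed function $\nu$ on $X$ that vanishes on all but finitely many levels. Let $\nu^\flat(z)$ be the integral of $\nu$ over all sequences with prefix $z$, including $z$ itself. Put

$$
\nu^\sharp(H,t)=\nu(H)+\int_t^T\!\!\int_S\nu^\flat(H,r,s)\,ds\,dr,\qquad u_\nu=\frac{\nu^\flat}{f}-\frac{\nu^\sharp}{R}.
$$

These functions are smooth. The same operations applied to $P$ give $P^\flat=f$ and $P^\sharp=R$.

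**Lemma A.1.** *For all test densities $\mu$ and $\nu$,*

$$
\int\mu(x)A_x[u_\nu]\,dx=\int\nu(y)A_y[u_\mu]\,dy .
$$

*Proof.* For small $a\in\mathbb R^2$, the function $P_a=P+a_1\mu+a_2\nu$ is positive, and $\lambda_a=P_a^\flat/P_a^\sharp$ belongs to $\Lambda$. We have $\partial_tP_a^\sharp=-\int_SP_a^\flat\,ds$ and $P_a^\sharp(H,t_H)=P_a^\flat(H)$. So the survival function of $\lambda_a$ is $P_a^\sharp(H,t)/P_a^\flat(H)$. The product defining its law telescopes to $P_a/\int P_a$. At $a=0$, the partial derivatives of $\log\lambda_a$ are $u_\mu$ and $u_\nu$.

Set

$$
\mathcal E(a)=\int L(\cdot,\lambda_a)P_a,\qquad \mathcal G(a)=\Big(\int L(\cdot,\lambda_a)\mu,\ \int L(\cdot,\lambda_a)\nu\Big).
$$

By dominated convergence, $\mathcal G$ is $C^1$. Propriety at $\lambda_a$ and at $\lambda_b$ gives

$$
(b-a)\cdot\mathcal G(b)\le\mathcal E(b)-\mathcal E(a)\le(b-a)\cdot\mathcal G(a).
$$

Thus $\nabla\mathcal E=\mathcal G$, and $\mathcal E$ is $C^2$. The lemma states that its mixed partial derivatives at $0$ agree. ∎

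**Lemma A.2.** *(a) For each smooth $u$ and each $K\ge1$, there is a test density $\nu$ on levels at most $K$ with $u_\nu=u$ on levels $1,\dots,K$.*

*(b) For each test density $\mu$, the functional $u\mapsto\int\mu(x)A_x[u]\,dx$ is integration against an integrable function on $Z$.*

*Proof.* Let $P_\varepsilon$ be the law of the process with intensity $\lambda e^{\varepsilon u}$, stopped at its $K$-th event. Then $P_\varepsilon^\flat/P_\varepsilon^\sharp=\lambda e^{\varepsilon u}$ on levels $1,\dots,K$. Differentiating shows that $\nu=\partial_\varepsilon P_\varepsilon|_{\varepsilon=0}$ satisfies (a). Explicitly, for $y\in X_N$ with $N\le K$, and with $t_0=0$ and $t_{N+1}=T$,

$$
\nu(y)=P_0(y)\Big[\sum_{i=1}^Nu(y_{\le i})-\sum_{i=1}^{\min(N+1,K)}\int_{t_{i-1}}^{t_i}\!\int_S(u\lambda)(y_{<i},t,s)\,ds\,dt\Big].
$$

For (b), take $K$ at least as large as every node level used on the support of $\mu$. By Lemma A.1, the functional equals $\int\nu(y)A_y[u_\mu]\,dy$. The factor $A_y[u_\mu]$ is integrable and does not depend on $u$. Insert the formula for $\nu$ and apply Fubini's theorem. ∎

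The third lemma needs some notation. Let

$$
Y_n=\{(H,t):H\in X_{n-1},\ t_H<t\le T\}.
$$

For $z$ of level at least $n$, put $\tau_n(z)=(z_{<n},t_n(z))$. For a function $G(H,t)$, let $G^{[n]}$ equal $G\circ\tau_n$ on levels at least $n$ and zero on lower levels.

Let $\mathcal W_n$ be the set of smooth functions of $H\in X_{n-1}$ in the temporal case, and of $(H,t)$ in the spatio-temporal case. The different conclusions of the two theorems come from this definition.

**Lemma A.3.** *Let $x_0,y_0\in X$ and $b\in Y_n$. Let $\chi$ be smooth, compactly supported in $Y_n$, and equal to $1$ near $b$. Suppose its support contains no point $\tau_n(z)\ne b$ with $z\in F(x_0)\cup F(y_0)$. Then $x_0$ and $y_0$ have neighbourhoods such that*

$$
\int\mu(x)A_x[g\,u_\nu]\,dx=\int\nu(y)A_y[g\,u_\mu]\,dy,\qquad g=(w\chi)^{[n]}, \tag{8}
$$

*for all $w\in\mathcal W_n$ and all test densities $\mu,\nu$ supported in these respective neighbourhoods.*

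*Proof.* Choose a smooth probability density $\kappa$ on $S$. In the spatio-temporal case, let it vanish near the $n$-th marks of the finitely many nodes in $F(x_0)\cup F(y_0)$. Change $\lambda$ on level $n$ only, to

$$
\lambda_\varepsilon=\lambda+\varepsilon\,\partial_t(w\chi)\,\kappa .
$$

For small $\varepsilon$ this is in $\Lambda$.

The change vanishes near these nodes and all their prefixes, on a neighbourhood that does not depend on $w$. In the temporal case this is because $\chi$ is locally constant there and $\partial_tw=0$. In the spatio-temporal case it follows from the choice of $\kappa$. By continuity of the nodes, $A_x$ and $A_y$ are unchanged for $x$ near $x_0$ and $y$ near $y_0$.

Since $\chi(H,t_H)=0$, the survival function on level $n$ is multiplied by $e^{-\varepsilon w\chi}$. Near the nodes, both $f$ and $R$ are therefore multiplied by $e^{-\varepsilon g}$. Thus $u_\mu$ and $u_\nu$ are multiplied by $e^{\varepsilon g}$ there. Apply Lemma A.1 at $\lambda_\varepsilon$ and differentiate at $\varepsilon=0$. ∎

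### A.2 The Derivative of the Loss

For $n\le N$, call $\{\tau_n(x)\}\times S\subset X_n$ the $n$-th *slice* of $x$.

**Step 1. Nodes at other times or histories do not contribute.**

Fix $x_0$ in the interior of $X_N$. Fix $b=(H_b,t_b)\in Y_n$ with $b\ne\tau_n(x_0)$; this condition is void if $n>N$. Let $A^b_x$ be the part of (7) coming from those indices $j$ with $m_j\ge n$ and $\tau_n(z_j(x_0))=b$. We show that $A_x^b=0$ for almost every $x$ near $x_0$.

Take any $y_0$. Apply Lemma A.3 with $w=w(H)$, with $\chi$ supported very near $b$, and with $\mu$ supported very near $x_0$. The left side of (8) is $\int\mu A_x^b[wu_\nu]$, where $w$ is read as $z\mapsto w(z_{<n})$.

For $x$ in the support of $\mu$, the point $\tau_n(x)$, if defined, lies outside the support of $\chi$. So $gu_\mu=0$ on every level other than $n$, and $g\mu^\flat=0$ on level $n$. On the support of $\chi$ we also have $\mu^\sharp(H,t)=\iota\,\mu^\flat(H)$. Here $\iota=1$ if $H_b$ is a prefix of $x_0$ and $x_0$ has no $n$-th event before $t_b$, and $\iota=0$ otherwise. Writing $\mathbf 1_n$ for the indicator of level $n$, we obtain

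$$
\int\mu(x)A_x^b[wu_\nu]\,dx=-\iota\int\nu(y)\,A_y\Big[\mathbf 1_n\,\frac{\chi\,w(H)\,\mu^\flat(H)}{R}\Big]dy .
$$

Let $K=\max_jm_j$. Cover the compact set $\bigsqcup_{i\le K}X_i$ by finitely many of the neighbourhoods of points $y_0$ just obtained. Intersect the corresponding neighbourhoods of $x_0$. Shrink the result to a product $U=U_1\times U_2$ with closure in the interior of $X_N$; when $\iota=1$, let $U_1$ describe the first $n-1$ events.

For any $u$, choose $\nu$ by Lemma A.2(a) and split it by a partition of unity. Summing the last display gives the following statement.

> $(\ast)$ For fixed $u$ and for $\mu$ supported in $U$, the integral $\int\mu(x)A_x^b[wu]\,dx$ is a linear functional of the function $\iota\,w\mu^\flat$ on $X_{n-1}$.

If $\iota=0$, taking $w=1$ proves the claim. Suppose that $\iota=1$.

First take $w=1$ in $(\ast)$. The function $x\mapsto A_x^b[u]$ integrates to zero against every $\mu$ whose marginal on $U_1$ vanishes. So it is almost everywhere a function of $x_{<n}$. By Fubini's theorem there is a fixed tail $\eta\in U_2$ such that $A^b_x=A^b_{(x_{<n},\eta)}$ for almost every $x\in U$.

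Next compare the pairs $(\mu,w)$ and $(w\mu,1)$ in $(\ast)$. This gives $A_x^b[wu]=w(x_{<n})A_x^b[u]$ almost everywhere. Hence $A_x^b$ is supported in $\{z:z_{<n}=x_{<n}\}$.

Together, these two facts show that for almost every $x\in U$, the functional $A_x^b$ is supported in the fixed compact set

$$
E=\{z\text{ of level at least }n:\ z_{<n}\in\overline{U_1},\ z\in F(z_{<n},\eta)\}.
$$

This set has finitely many points over each value of $z_{<n}$, so it is null.

For any one of the cutoffs used above, $A^b_x[u]=A_x[\chi^{[n]}u]$ on $U$. By Lemma A.2(b), the functional $\int\mu A_x^b\,dx$ is therefore given by an integrable function. It is supported in $E$, so it vanishes. Since $\mu$ is arbitrary, $A_x^b=0$ almost everywhere in $U$.

**Step 2. Only the slices contribute.**

By Step 1, each pair $(x_0,b)$ considered there has a product neighbourhood $U\times W$ such that, for almost every $x\in U$, the support of $A_x$ misses $W\times S$. Countably many of these neighbourhoods cover all such pairs. So for almost every $x$, the support of $A_x$ lies in the slices of $x$ together with the set

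$$
D=\{(H,t,s)\in Z:t=t_H\}.
$$

The set $D$ is closed and null. For $x$ near an interior point, the slices stay away from $D$. Take a cutoff $\chi$ equal to $1$ near $D$ and to $0$ near those slices. For $\mu$ supported near that interior point, $u\mapsto\int\mu A_x[\chi u]\,dx$ is supported in $D$. It vanishes by Lemma A.2(b). Consequently, almost everywhere,

$$
A_x=\sum_{n=1}^NA_x^n,\qquad A_x^n\text{ supported on the }n\text{-th slice of }x. \tag{9}
$$

In particular, $A_\emptyset=0$.

**Step 3. For almost every $y$,**

$$
A_y^n[w/R]=0\qquad\text{for all }w\in\mathcal W_n. \tag{10}
$$

Let $y_0$ be an interior point of level at least $n$. Apply (8) with $b=\tau_n(y_0)$ and $x_0=(y_0)_{<n}$. By (9), $A_x$ is supported on levels below $n$, where $g=0$. So the left side vanishes. On the right side, $gu_\mu=-\mathbf 1_nw\chi\mu(H)/R$. Choose $\mu=1$ near $x_0$ and vary $\nu$.

**Step 4. For $n<N$ and almost every $x\in X_N$,**

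$$
A_x^1+\dots+A_x^n=A_{x_{\le n}}. \tag{11}
$$

The case $n=0$ is $A_\emptyset=0$. For $n\ge1$, let $\mu$ be a test density on $X_N$, and let $\mu'$ be its marginal on $X_n$. Let $\nu$ be a test density on levels at most $n$. We have $u_\mu=u_{\mu'}$ on levels at most $n$. Lemma A.1 and (9) give

$$
\int\mu A_x[u_\nu]=\int\nu A_y[u_\mu]=\int\nu A_y[u_{\mu'}]=\int\mu(x)A_{x_{\le n}}[u_\nu]\,dx .
$$

On level $n+1$ we have $u_\nu=-\nu(H)/R$, which contributes nothing by (10). On higher levels $u_\nu=0$. On levels at most $n$ it is arbitrary, by Lemma A.2(a). This proves (11).

**Step 5. For almost every $x\in X_n$,**

$$
A_x^n[wu]=w(\tau_n(x))\,A_x^n[u]\qquad\text{for all }w\in\mathcal W_n\text{ and all }u. \tag{12}
$$

Fix an interior point $b\in Y_n$. Apply Lemma A.3 to every pair $x_0,y_0\in\{b\}\times S$. By (9), compactness and a partition of unity, $b$ has a neighbourhood $W$ such that

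$$
\int\mu A_x^n[wu_\nu]=\int\nu A_y^n[wu_\mu]
$$

for all $\mu,\nu$ supported in $W\times S\subset X_n$.

On level $n$,

$$
wu_\nu-u_{w\nu}=\frac{(w\nu)^\sharp-w\nu^\sharp}{R}.
$$

The numerator is zero in the temporal case and belongs to $\mathcal W_n$ in the spatio-temporal case. By (10), the form $\beta(\mu,\nu)=\int\mu A_x^n[u_\nu]$ therefore satisfies $\beta(\mu,w\nu)=\beta(\nu,w\mu)$. Taking $w=1$ shows that $\beta$ is symmetric. Hence $\beta(\mu,w\nu)=\beta(w\mu,\nu)$, which is (12) for $u=u_\nu$.

For general $u$, take $\nu_0$ from Lemma A.2(a) with $K=n$. Let $\nu$ be its level-$n$ part times a cutoff that is supported in $W$ and equals $1$ on a box $W'$ around $b$. On $W'\times S$,

$$
u-u_\nu=(\nu^\sharp-\nu_0^\sharp)/R,
$$

and the numerator has zero derivative in $t$. By (10), for almost every $x\in W'\times S$, replacing $u$ by $u_\nu$ changes neither side of (12). A countable cover completes this step.

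### A.3 From the Derivative to the Loss

For $z\in X_n$, define

$$
\sigma_n(z,\lambda)=L(z,\lambda)-L(z_{<n},\lambda).
$$

Since $A_\emptyset=0$ at every $\lambda$, the value $c=L(\emptyset,\lambda)$ is constant. Telescoping gives $L=c+\sum_n\sigma_n$. By (9) and (11), the derivative of $\sigma_n(z,\cdot)$ is $A_z^n$ for almost every $z$.

Consider the temporal case. A smooth function that vanishes on $\{H=z_{<n}\}$ can be written near the slice as $\sum_iw_iu_i$, with $w_i\in\mathcal W_n$ vanishing at $z_{<n}$. This is Taylor's formula in the history times. By (12), $A_z^n$ annihilates such a function. Thus $A_z^n[u]$ depends only on the values $\partial_t^iu$ on the slice for $i\le k_n$. Here $k_n$ is the larger of the orders used on levels $n-1$ and $n$. Also, $A_z^n[1/R]=0$ by (10).

In the spatio-temporal case, the same argument in the variables $(H,t)$ shows that $A^n_z[u]$ depends only on the restriction of $u$ to the slice. Taking $w=R$ in (10) shows that it vanishes when this restriction is constant.

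For fixed $z$, these properties of the derivative of $\sigma_n$ are preserved under limits in $\lambda$. Apply them to a countable dense subset of $\Lambda$. Outside a single null set of $z$, they then hold for every $\lambda\in\Lambda$. They extend to all intensities, because $\sigma_n$ reads only finitely many levels.

Now integrate along line segments in $\log\lambda$. In the spatio-temporal case, if two intensities have the same $\pi$ on the slice, their logarithms differ there by a constant. So they have the same $\sigma_n$, which proves (4).

In the temporal case, $\sigma_n$ is a function of the values $(\partial_t^i\log\lambda)_{i\le k_n}$ on the slice. Realizing these values by polynomials in $t$ shows that this function is $C^1$, with integrable bounds as in Definition 2.1. Make the smooth invertible change of coordinates to

$$
\log\bar\lambda,\qquad(\partial_t^i\psi)_{i<k_n},\qquad(\partial_t^i\pi)_{i\le k_n}.
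$$

The first coordinate ranges freely over $\mathbb R$. The direction $u=1/R$ does not depend on $s$, so it leaves $\pi$ fixed. It changes $\psi$ by $\partial_tu-\bar\lambda u=0$, and it changes $\log\bar\lambda$ by $1/R\ne0$. Thus $\sigma_n$ has zero derivative in the first coordinate. This proves (2).

### A.4 Propriety of the Individual Terms

Call $\{H\}\times[t_H,T]\times S$ a *fibre* in the temporal case, and $\{(H,t)\}\times S$ a fibre in the spatio-temporal case. On each fibre, $f$ is a positive multiple of the density $p^\circ$, where $p^\circ=\pi$ in the second case. For a loss of the form (2) or (4) and for $\lambda,\lambda'\in\Lambda$,

$$
\mathbb E_\lambda\big[L(x,\lambda')-L(x,\lambda)\big]=\sum_n\int_{X_n}f\,\big[\sigma_n(\cdot,\lambda')-\sigma_n(\cdot,\lambda)\big]. \tag{13}
$$

The sum is finite. So propriety on almost every fibre implies propriety of $L$.

Conversely, suppose $L$ is proper, and let $\lambda,\lambda'$ differ only on level $n$. For $w\in\mathcal W_n$ with $0\le w\le1$, apply (13) to $\lambda^{1-w}(\lambda')^w$. By (2) or (4), we may treat $w$ as a constant when evaluating $\sigma_n$ on a given fibre. Dominated convergence therefore lets $w$ tend to the indicator of any measurable set of fibres. It follows that

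$$
\int p^\circ\big[\sigma_n(\cdot,\lambda')-\sigma_n(\cdot,\lambda)\big]\ge0
$$

on almost every fibre. A countable dense set of pairs, with dominated convergence on each fibre, makes the null set independent of the pair.

Finally, every smooth positive density $p^\circ$ on a fibre arises from an intensity. In the temporal case, take $\lambda=p^\circ/(2-\int_{t_H}^t\int_Sp^\circ)$ on the fibre. In the spatio-temporal case, take $\lambda=p^\circ$. Then extend $\lambda$ smoothly. ∎

## B Proof of the Remaining Results in Section 3

### B.1 Proof of Corollary 3.2

Put $r=(1-\alpha)/(1-q(\emptyset))$. Change $\lambda$ on level one only, to

$$
\lambda'=\frac{r\lambda V}{1-r+rV}.
$$

The denominator decreases from $1$ to $\alpha$, and it is the survival function of $\lambda'$. Thus $p'=rp$ on level one, so $\psi$ and $\pi$ are unchanged. Apply (2). ∎

### B.2 Proof of Theorem 3.3

Fix a history with $a=t_H<T$, and drop it from the notation.

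*Sufficiency.* The summand in (3) equals

$$
\frac{d}{dt}\int_0^{\psi(t)}h(t,v)\,dv+\int_0^{\psi(t)}v\,h(t,v)\,dv .
$$

Integrate it against a density $p_0$ with score $\psi_0$. Integration by parts produces no boundary terms, because $h$ vanishes at $a$ and $T$. The excess loss of $\psi$ over $\psi_0$ is therefore

$$
\int_a^Tp_0(t)\int_{\psi_0(t)}^{\psi(t)}\big(v-\psi_0(t)\big)\,h(t,v)\,dv\,dt. \tag{14}
$$

This is nonnegative when $h\ge0$. Summing as in (13) proves propriety.

*Necessity.* By Theorem 3.1, for almost every history the summand is a proper rule $\sigma(t,\psi,\psi')$. The function $\sigma(t,v,v')$ is $C^1$ in $(v,v')$. On bounded sets of $(v,v')$, it and its derivatives are dominated by integrable functions of $t$.

Let $\psi$ be smooth and put $\Psi(t)=\int_a^t\psi$. Propriety at the density proportional to $e^\Psi$ gives

$$
\int_a^Te^\Psi(\sigma_v\,\eta+\sigma_{v'}\,\eta')\,dt=0
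$$

for every smooth $\eta$ on $[a,T]$. Taking $\eta=1$ and then integrating by parts yields

$$
\int_a^Te^\Psi\sigma_v\,dt=0,\qquad e^{\Psi(t)}\sigma_{v'}\big(t,\psi(t),\psi'(t)\big)=\int_a^te^{\Psi(r)}\sigma_v\big(r,\psi(r),\psi'(r)\big)\,dr \tag{15}
$$

for almost every $t$. Both sides of the second identity are continuous in $\psi$ for the $C^1$ norm. So the exceptional set can be chosen independently of $\psi$.

Fix $t$ outside this set, and fix $v,v'$. Choose $\psi_\varepsilon$ equal to $v$ outside $(t-\varepsilon,t+\varepsilon)$, with $\psi_\varepsilon(t)=v$, $\psi_\varepsilon'(t)=v'$, and uniformly bounded first derivatives. Letting $\varepsilon\to0$ in (15) gives

$$
\sigma_{v'}(t,v,v')=h(t,v):=\int_a^te^{v(r-t)}\sigma_v(r,v,0)\,dr .
$$

The function $h$ is continuous and vanishes at $t=a$. It vanishes at $t=T$ by the first identity in (15). It is absolutely continuous in $t$, with $\partial_th+vh=\sigma_v(t,v,0)$. Hence

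$$
\sigma(t,v,v')=\sigma(t,0,0)+h(t,v)v'+\int_0^v\big[r\,h(t,r)+\partial_th(t,r)\big]dr,
$$

which is (3).

If $h(t,v)<0$ somewhere, take $\psi_0\equiv v$ and let $\psi$ differ from it by a small bump near $t$. Then (14) is negative, a contradiction. So $h$ is a weight.

For a loss of order at most one, Theorem 3.1 gives $\sigma_{v'}=0$. Then $h=0$, and the loss does not depend on $\lambda$. ∎

## C Proof of Results in Section 5

### C.1 Proof of Theorem 5.1

Let $\xi_\theta=\nabla\sigma_n(\cdot,\lambda_\theta)$ at a general $\theta$. Propriety on fibres gives $\int\xi_\theta\,p^\circ_\theta=0$ on almost every fibre. At $\theta^*$, the terms $\xi(x_{\le n})\mathbf 1_{N\ge n}$ are therefore martingale differences. So $\operatorname{Cov}(\nabla L)=C$.

The same identity gives, with $f$ taken at $\theta^*$,

$$
\int_{X_n}f\,\xi_\theta=\int_{X_n}f\,\xi_\theta\Big(1-\frac{p_\theta^\circ}{p_{\theta^*}^\circ}\Big)=-\Big(\int_{X_n}f\,\xi\rho^\top\Big)(\theta-\theta^*)+o(\|\theta-\theta^*\|).
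$$

Dominated convergence applies because $\nabla\log p_\theta^\circ$ is $\nabla\log p_\theta$ minus its fibre mean, and so is bounded on $X_n$ for $\theta$ near $\theta^*$. Thus $B=-\int_Zf\xi\rho^\top$. This integral converges by the Cauchy–Schwarz inequality, since $I^\circ\preceq I$ by (5).

If $I^\circ v=0$, then $\rho^\top v=0$ almost everywhere, so $Bv=0$. Hence $I^\circ$ is invertible. Moreover,

$$
0\preceq\int_Zf\,\big(\xi+B(I^\circ)^{-1}\rho\big)^{\otimes2}=C-B(I^\circ)^{-1}B^\top,
$$

which proves the lower bound.

We now prove (5). In the spatio-temporal case, $\nabla\log\lambda=\nabla\log\bar\lambda+\rho$, and $\rho$ has mean zero on each fibre. This gives the second line.

In the temporal case, fix $H$, and put $u=\nabla\log\lambda$ and $U=-\nabla\log V$. Then $\nabla\log p=u-U$ and $\int_Su\,p\,ds=V\partial_tU$. Expanding the square gives

$$
\iint p\,(\nabla\log p)^{\otimes2}=\iint p\,u^{\otimes2}-\int_{t_H}^T\partial_t\big(V\,U^{\otimes2}\big)dt=\iint p\,u^{\otimes2}-\frac{(\nabla q)^{\otimes2}}{q}.
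$$

We also have $\nabla\log p=\rho-\nabla q/(1-q)$, with $\rho$ centred. So the left side equals $\iint p\,\rho^{\otimes2}+(\nabla q)^{\otimes2}/(1-q)$. Multiply by $f(H)$ and integrate over all histories to obtain the first line of (5).

For (6), put $\Delta=T-t_H$. Then $\|\nabla q\|\le c_2\Delta q$ and $q\le e^{-c_0\Delta}$, so

$$
\frac{\|\nabla q\|^2}{q(1-q)}\le\frac{c_2^2\Delta^2}{e^{c_0\Delta}-1}.
$$

The empty history contributes at most $2c_2^2/c_0^2$. Events occur at rate at most $c_1$, so the other histories contribute at most

$$
c_1c_2^2\int_0^\infty\frac{\Delta^2\,d\Delta}{e^{c_0\Delta}-1}=\frac{2\zeta(3)c_1c_2^2}{c_0^3}.\qquad∎
$$

### C.2 Proof of Theorem 5.2

It suffices to construct proper integration-free losses with $\xi\to-\rho$ in $L^2(Z,f)$. Then $B\to I^\circ$ and $C\to I^\circ$. We first work with one history $H$ and write $f(t)=f(H,t)$.

**The target.** We have $\partial_t\rho=\nabla\psi$ and $\int f\rho\,dt=0$. Select a maximal linearly independent set of components of $\rho$, and collect them in a vector $\tilde\rho$. If this set is empty, use the zero loss. Otherwise, the components of $w=\partial_t\tilde\rho$ are analytic and linearly independent. Put

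$$
g(t)=\int_t^Tf\tilde\rho\,dr,\qquad \Gamma=\int g\,w^\top dt=\int f\tilde\rho^{\otimes2}\,dt\succ0 .
$$

The function $g$ is smooth and vanishes at both endpoints. Multiplying by standard cutoffs gives $g_\varepsilon\in C_c^\infty(t_H,T)$ with $g_\varepsilon\to g$ and $g_\varepsilon'\to g'$ in $L^2$. Then $\Gamma_\varepsilon=\int g_\varepsilon w^\top$ tends to $\Gamma$. For small $\varepsilon$, set $\hat g=\Gamma_\varepsilon^{-1}g_\varepsilon$, so that $\int\hat g\,w^\top=\mathrm{Id}$. Choose $[a,b]\subset(t_H,T)$ with the support of $\hat g$ in its interior.

**A differential operator.** By analyticity and compactness, there is $k$ such that the matrix $W(t)$ with rows $\partial_t^iw^\top$, $0\le i\le k$, has full column rank throughout $[a,b]$. For a scalar function $v$, put

$$
\mathcal Pv=(W^\top W)^{-1}W^\top(v,v',\dots,v^{(k)})^\top .
$$

Then $\mathcal Pw_i=e_i$, the $i$-th coordinate vector.

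Let $\gamma$ be the probability density on $[a,b]$ proportional to $((t-a)(b-t))^{k+3}$. Define

$$
K(t)=\int_a^t(\hat g\,w^\top-\gamma\,\mathrm{Id})\,dr,\qquad
\mathcal Qv=\mathcal Pv+\frac{\hat g\,(v-w^\top\mathcal Pv)-K\,\partial_t(\mathcal Pv)}{\gamma}.
$$

We have $K(a)=K(b)=0$. Near each endpoint, $\hat g=0$ and $K$ is a polynomial that vanishes there to order $k+4$. So $\mathcal Q$ has smooth coefficients on $[a,b]$. Substitution and one integration by parts give

$$
\mathcal Qw_i=e_i,\qquad \int_a^b\gamma\,\mathcal Qv\,dt=\int_a^b\hat g\,v\,dt\quad\text{for all smooth }v. \tag{16}
$$

**The loss.** For a candidate density $p$, define

$$
\mathcal Dp=f\,\mathcal Q\,\partial_t(p/f),\qquad y=\frac{\mathcal Dp}{p},\qquad\Omega=\frac{\gamma\,\Gamma}{f}.
$$

Here $f$ remains fixed at its value under $\theta^*$. With $\mathcal D^*$ the formal adjoint, set

$$
\sigma=\tfrac12\,y^\top\Omega y-\mathcal D^*(\Omega y)\quad\text{on }[a,b],\qquad\sigma=0\quad\text{elsewhere}.
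$$

This is a polynomial in the candidate score $\psi$ and finitely many of its time derivatives, with bounded coefficients.

The operator $\mathcal D$ has order at most $k+2$, and $\gamma$ vanishes to order $k+3$ at $a$ and $b$. So integration by parts produces no boundary terms. Under any density $p_0$, the excess loss is

$$
\tfrac12\int_a^bp_0\,(y-y_0)^\top\Omega\,(y-y_0)\,dt\ge0,\qquad y_0=\mathcal Dp_0/p_0 .
$$

Thus $\sigma$ is proper.

At $\theta^*$ we have $y\equiv0$. The derivative of $y$ in the parameter corresponding to $\tilde\rho_i$ is $\mathcal Qw_i=e_i$. We also have $\mathcal D^*\phi=-f^{-1}\partial_t\mathcal Q^*(f\phi)$, and (16) gives $\mathcal Q^*(\gamma\Gamma e_i)=(\Gamma\hat g)_i$. The selected components of $\xi$ are therefore

$$
\tilde\xi=\frac{\Gamma\,\Gamma_\varepsilon^{-1}g_\varepsilon'}{f}\ \longrightarrow\ \frac{g'}{f}=-\tilde\rho\qquad\text{in }L^2(f\,dt).
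$$

The other components of $\xi$ and $\rho$ are the same constant linear combinations of the selected ones. So $\xi\to-\rho$ on this fibre.

**All histories.** Fix $\delta>0$. For each $H$, take the first $\varepsilon\in\{1,\frac12,\frac13,\dots\}$ for which $\Gamma_\varepsilon$ is invertible and

$$
\int f\|\xi+\rho\|^2dt\le\delta\int f\|\rho\|^2dt .
$$

Use the lexicographically first maximal independent set and the least valid $k$. Obtain the cutoffs and intervals by rescaling a fixed family to $(t_H,T)$. All coefficients are then Borel in $(H,t)$.

For an integer $i$, keep the rule at those histories whose length, order of differentiation and coefficient bounds are all at most $i$. Use zero at the other histories. The sum over events is integration-free, has finite expectations, and is proper by (13). As $i\to\infty$, the retained sets increase to the set of all histories with $t_H<T$. Dominated convergence gives

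$$
\limsup_{i\to\infty}\int_Zf\|\xi+\rho\|^2\le\delta\operatorname{tr}I^\circ .
$$

Since $\delta$ is arbitrary, the theorem follows. ∎

### C.3 Proof of Proposition 5.3

Write $\theta=\theta^*$, $\Delta=T-t_H$ and $\tau=t-t_H$. Then $I=T/\theta$ and $q=e^{-\theta\Delta}$. By (5),

$$
I-I^\circ=\frac{T^2}{e^{\theta T}-1}+\theta\int_0^T\frac{\Delta^2}{e^{\theta\Delta}-1}\,d\Delta .
$$

This gives the stated ratio, which bounds the efficiency by Theorem 5.1.

The stated function $h$ is concave in $\tau$ and vanishes at $\tau=0$ and $\tau=\Delta$. So it is nonnegative, and (1) is proper. Direct computation gives

$$
\rho=\frac1\theta-\tau-\frac{\Delta}{e^{\theta\Delta}-1},\qquad \xi=\theta h-\partial_th=-\theta\rho .
$$

Hence $B=\theta I^\circ$ and $C=\theta^2I^\circ$, so $\Sigma_L=1/I^\circ$. ∎
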